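# A Counting Proof of the Modulus Reduction Theorem for the Robust Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalantari's Robust Newton Method (RNM) takes an explicit step from any point that is not a root of a complex polynomial $p(z)$, even a critical point. His Modulus Reduction Theorem gives an a priori bound on the resulting decrease of $|p(z)|^2$. We prove this theorem by counting the products in each coefficient of $|p|^2$ along the step. This one count bounds both the step-size and the entire error, and no auxiliary lemma is needed. The proof also raises the constant in the theorem from 9 to 14, the largest possible integer, and gives descent along the whole step. From it we recover the convergence of every RNM orbit to a root or a critical point, and show that a variant of RNM always converges to a root.

**Keywords:** Complex Polynomial, Newton Method, Modulus Reduction.

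## 1 Introduction

Newton's iteration $z\mapsto z-p(z)/p'(z)$ converges quickly near a simple root of a polynomial $p(z)$. Elsewhere it can be undefined, cycle, or increase

$$F(z)=|p(z)|^2 .$$

Yet $F$ can be decreased from every point that is not a root. This fact underlies the d'Alembert–Argand proof of the Fundamental Theorem of Algebra; see [5] for a short account. Kalantari described the sectors of descent in [1] and gave a formula for one descent direction in [2]. In [3] he added a step-size, obtaining the Robust Newton Method (RNM). The main theorem of [3], the Modulus Reduction Theorem, quantifies the decrease of $F$ in one step.

The proof in [3] uses two auxiliary lemmas, one for the direction and one that locates the minimum of a rational function. It splits the Taylor expansion of $p$ into three parts and its squared modulus into six terms. Four of these are errors, which are estimated separately and then brought to a common form by three more inequalities. The simplest earlier proof we know is in Kalantari's revision [4, Proposition 2.2, Lemma 2.3, Theorem 2.4]. It drops the minimization, but keeps the splitting, the four error estimates and a separate bound on the step-size.

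In this article we do not split $p$. Along the step, $F$ is a real polynomial in the distance travelled. Its coefficients, from the first nonconstant term on, are sums of $2,3,4,\dots$ products of two Taylor coefficients. The number 2 bounds the step-size, and the numbers $3,4,\dots$ bound the error.

The expansion of $F$ along a ray and the computation of its first nonconstant term are due to Kalantari [2], who left the higher coefficients unestimated there. Bounding a series coefficient by coefficient is Cauchy's method of majorants. Our contribution is the observation that the count replaces all the error estimates of [3] and [4]. No result of those papers is assumed.

Section 2 defines the iterate and states the theorems, and Section 3 gives two examples. Section 4 proves the main theorem, using only the definitions. Section 5 derives global convergence from it.

## 2 The Robust Newton Iterate

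Throughout, $p$ is a complex polynomial of degree $n\ge2$. Following [3], at a point $z$ with $p(z)\ne0$ put

$$k=\min\{j\ge1:p^{(j)}(z)\ne0\},\qquad A=A(z)=\max_{0\le j\le n}\frac{|p^{(j)}(z)|}{j!},$$

$$u=\frac{p(z)\overline{p^{(k)}(z)}}{k!},\quad \gamma=2\operatorname{Re}(u^{k-1}),\quad \delta=-2\operatorname{Im}(u^{k-1}),\quad c_k=\max\{|\gamma|,|\delta|\}>0. \tag{1}$$

Choose $\theta$ from any row that applies:

$$\theta=\begin{cases}0,&\gamma=-c_k,\\ \pi/k,&\gamma=c_k,\\ \pi/(2k),&\delta=-c_k,\\ 3\pi/(2k),&\delta=c_k.\end{cases} \tag{2}$$

**Definition 1** ([3]). The *Robust Newton iterate* of $z$ is

$$\hat N_p(z)=z+rv,\qquad v=\frac{u}{|u|}e^{i\theta},\qquad r=\frac{c_k|u|^{2-k}}{18A^2}. \tag{3}$$

RNM is the iteration $z_{t+1}=\hat N_p(z_t)$, with roots held fixed.

In [3], $u$ is written $u_k$ and the step-size $r$ is written $C_k/3$. When $k=1$ we have $c_1=2$ and $\theta=\pi$, so that $\hat N_p(z)=z-p(z)\overline{p'(z)}/(9A^2)$.

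**Theorem 1 (Modulus Reduction Theorem).** *Suppose $p(z_0)\neq0$. Let $z_1=\hat N_p(z_0)$, and evaluate $k,A,u,v,r$ at $z_0$. Then*

$$F(z_1)-F(z_0)\le-9A^2r^{k+1}\le-\frac12\,\frac{|u|^{k+1}}{18^kA^{2k}}. \tag{4}$$

*For $k=1$ the first inequality reads*

$$F(z_1)-F(z_0)\le-\frac{|p(z_0)p'(z_0)|^2}{9A^2}. \tag{5}$$

*Moreover, for every $k$ we have $r\le1/9$ and*

$$F(z_0+sv)-F(z_0)\le-14A^2r\,s^k,\qquad 0\le s\le r. \tag{6}$$

Inequalities (4) and (5) are the full statement of [3, Theorem 1]. Inequality (6) strengthens it. The next theorem collects the consequences found in [3, Theorem 2] and [4, Section 3].

**Theorem 2 (Convergence and Complexity of RNM).** *Given a seed $z_0$, let $S_0=\{z:|p(z)|\le|p(z_0)|\}$ and $A_0=\max_{S_0}A$.*

*(i) The orbit stays in $S_0$ and converges to a root or a critical point.*

*(ii) For each $\varepsilon>0$, some $t\le9A_0^2|p(z_0)|^2/\varepsilon^2$ satisfies $|p(z_t)p'(z_t)|\le\varepsilon$.*

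*(iii) If $|p(z_0)|\le|p(w)|$ for every nonroot critical point $w$, the limit is a root.*

*(iv) Each root attracts all seeds in some open disc centered at it.*

*(v) Every neighborhood of a nonroot critical point $w$ contains a point $z$ with $|p(\hat N_p(z))|<|p(w)|$, whose orbit therefore does not converge to $w$.*

To avoid critical limits, Kalantari [3] proposed trying a higher index near a critical point. We use a form of this idea that needs no tolerance.

**Definition 2.** At a nonroot $z$, for each $j\ge1$ with $p^{(j)}(z)\ne0$, compute a candidate from (1)–(3) with $j$ in place of $k$. The *all-index RNM* moves to a candidate with least $|p|$, and holds roots fixed.

**Theorem 3 (Convergence of All-Index RNM).** *Every orbit of the all-index RNM converges to a root of $p$.*

## 3 A Quadratic and a Quartic Example

**Example 1.** For $p(z)=z^2-1$ and $z_0=0$ we have $k=2$, $A=1$, $v=-1$ and $r=1/9$. Along the step,

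$$F(sv)-F(0)=-2s^2+s^4 .$$

The first coefficient equals $-18A^2r$, as it will in general.

For real $y\ne0$ we have $A(iy)=1+y^2$ and

$$\hat N_p(iy)=iy\left(1-\frac{2}{9(1+y^2)}\right).$$

The orbit of $iy$ therefore tends to the critical point $0$ without reaching it.

**Remark 1.** With tolerance $\varepsilon=0$, the modified RNM of [3] follows this same orbit. So the assertion of [3, Theorem 3] for $\varepsilon=0$ fails as stated. This is why Theorem 3 above concerns a different rule.

**Example 2.** For $p(z)=1-z+z^2+z^3+z^4$ and $z_0=0$ we have $k=1$, $A=1$ and $z_1=r=1/9$. Since $p(1/9)=5923/6561$,

$$F(z_1)-F(z_0)=-(14.98\ldots)\,A^2r^2 .$$

Thus 14 cannot be replaced by 15 in (6).

## 4 Proof of Modulus Reduction Theorem

Write $p(z_0+sv)=b_0+b_ks^k+b_{k+1}s^{k+1}+\cdots$, where $b_j=p^{(j)}(z_0)v^j/j!$, so that $|b_j|\le A$ for all $j$. For real $s$, multiplying by the conjugate gives

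$$F(z_0+sv)-F(z_0)=s^k\sum_{m\ge0}d_ms^m,\qquad d_m=b_0\overline{b_{k+m}}+\sum_{j=0}^{m}b_{k+j}\overline{b_{m-j}} .$$

The real number $d_m$ is a sum of $m+2$ products, so

$$|d_m|\le(m+2)A^2. \tag{7}$$

The four rows of (2) have $e^{ik\theta}=1,-1,i,-i$. Accordingly $2\operatorname{Re}(u^{k-1}e^{ik\theta})$ equals $\gamma,-\gamma,\delta,-\delta$, which in each row is $-c_k$. Hence

$$d_0=2\operatorname{Re}(\bar uv^k)=|u|^{2-k}\cdot2\operatorname{Re}(u^{k-1}e^{ik\theta})=-18A^2r .$$

Now (7) for $m=0$ says that $r\le1/9$. For $0\le s\le r$, the remaining cases of (7) give

$$\sum_{m\ge0}d_ms^m\le A^2r\left(-18+3+\frac49+\frac5{9^2}+\cdots\right)\le-14A^2r,$$

because the positive terms start at 3 and have successive ratios below $1/4$, so their sum is at most 4. This proves (6), and $s=r$ gives the first inequality in (4).

The rest is substitution. Since $|u|^{k-1}\le(|\gamma|+|\delta|)/2\le c_k$, we have $r\ge|u|/(18A^2)$, which gives the second inequality in (4). For $k=1$ we have $r=|p(z_0)p'(z_0)|/(9A^2)$, which gives (5). ∎

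## 5 Proof of Global Convergence Theorems

Let $a$ be the leading coefficient of $p$, so that $A(z)\ge|a|$ everywhere.

### 5.1 Proof of Theorem 2

Parts (i)–(iii) follow the usual telescoping argument, as in [4]. In (iv), inequality (6) replaces the local expansions at simple and multiple roots used there.

(i): By Theorem 1, the decrements $D_t=F(z_t)-F(z_{t+1})$ are nonnegative. So the orbit stays in the compact set $S_0$, and $\sum_tD_t\le F(z_0)$. From (5) and (4), using $r\le1$ and $k\le n$,

$$|p(z_t)p'(z_t)|^2\le9A_0^2D_t,\qquad 9|a|^2|z_{t+1}-z_t|^{n+1}\le D_t. \tag{8}$$

(The first inequality is trivial at critical points, and both are trivial at roots.) Since $D_t\to0$, the distance from $z_t$ to the finite zero set $Z$ of $pp'$ tends to zero, and so does $|z_{t+1}-z_t|$. The point of $Z$ nearest to $z_t$ is therefore eventually constant, and the orbit converges to it.

(ii): If $|p(z_t)p'(z_t)|>\varepsilon$ for $t=0,\dots,T-1$, summing the first inequality in (8) gives $T\varepsilon^2\le9A_0^2F(z_0)$.

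(iii): We may assume $p(z_0)\ne0$. The limit $w$ then satisfies $|p(w)|\le|p(z_1)|<|p(z_0)|$, so it is not a nonroot critical point.

(iv): Take a closed disc $B$ centered at the root and containing no other point of $Z$. Let $\mu>0$ be the minimum of $|p|$ on its boundary. All seeds close enough to the root lie in $B$ and have $|p|<\mu$. By (6), $|p|<\mu$ along the whole polygonal path through the orbit of such a seed. This path cannot meet the boundary of $B$, so by (i) the orbit converges to the root.

(v): Apply (6) at $w$. For small $s>0$, the point $z=w+sv$ satisfies $|p(z)|<|p(w)|$, and $|p|$ never increases along its orbit. ∎

### 5.2 Proof of Theorem 3

The RNM iterate is one of the candidates. So the orbit is bounded and $F(z_t)$ decreases to a limit $L$.

Suppose $L>0$. Take a subsequence converging to a point $w$, so that $F(w)=L$, and let $k$ be the index at $w$. Eventually every point of the subsequence has a candidate of index $k$. Passing to a further subsequence, we may assume that these candidates all use the same row of (2). For fixed $k$, the quantities in (1) and $A$ are continuous in $z$, and $u\neq0$ at $w$. Hence that row also applies at $w$, and the candidates converge to an RNM iterate $w'$ of $w$. Each candidate at $z_t$ has $F\ge F(z_{t+1})\ge L$. Therefore $F(w')\ge L=F(w)$, contradicting Theorem 1.

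Thus $p(z_t)\to0$. For any index $j$ we have $c_j\le2|u|^{j-1}$, so the corresponding step has length at most $|u|/(9A^2)\le|p(z_t)|/(9|a|)$. Both the steps and the distance to the finite set of roots tend to zero. As in (i), the orbit converges to a root. ∎

## Concluding Remarks

Kalantari's step is normalized so that the first nonconstant coefficient of $F$ along it is $-18A^2r$. The count (7) shows that all later terms together offset at most $4A^2r$ of it. The count uses only $|v|=1$. Consequently (6) holds for any unit direction $v$ with $d_0<0$, provided the step-size is $r=|d_0|/(18A^2)$. Rule (2) is one way to select such a direction.
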